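# Nonconvex Denoising under Gaussian Noise: A Complexity Gap between Images and Volumes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of globally minimizing the edge-preserving denoising objectives used in half-quadratic optimization. The potential and the regularization strength are fixed, and the data are a clean signal plus white Gaussian noise of fixed variance. For volumes, we show that the convexity threshold is a computational threshold even for such data. Up to the threshold, the half-quadratic iteration converges linearly to the global minimizer. Above it, at every sufficiently small noise level, no polynomial-time algorithm can estimate a prescribed correlation of the minimizer to a fixed accuracy per voxel for all clean volumes, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. In particular, the minimizer itself cannot be approximated. This holds at every strength above the threshold for the Lorentzian, Geman–McClure, Tukey, and truncated quadratic potentials, and at almost every such strength for a general class of Lipschitz half-quadratic potentials. The noise level does not depend on the number $N$ of voxels, and the clean volumes have amplitude $O(\sqrt{\log N})$, like the noise. For images, in contrast, blockwise minimization performs the same estimation task in linear time for every Lipschitz potential, every strength, and every positive noise level.

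**Key words.** half-quadratic optimization, nonconvex regularization, denoising, edge preservation, smoothed complexity, random-field models

**AMS subject classifications.** 68Q17, 68U10, 82B44, 90C26, 94A08

## 1. Introduction.

Let $\mathsf G:=[1\,..\,n]^D$, where $D=2$ for images and $D=3$ for volumes, and let $N:=n^D$. We consider the minimization over $\mathbb R^N$ of

$$\Theta_d(x):=\|x-d\|^2+\sum_{l\in\mathsf G}f(G_lx).\tag{1.1}$$

Here $G_lx\in\mathbb R^D$ has components $x_l-x_{l-\mathbf e_i}$, set to zero when $l-\mathbf e_i\notin\mathsf G$. The regularizer is either isotropic or anisotropic:

$$f(g)=\gamma\,\vartheta(\|g\|)\qquad\text{or}\qquad f(g)=\gamma\sum_i\vartheta(|g_i|).$$

All our results cover both choices. The *strength* $\gamma>0$ and the *potential* $\vartheta:\mathbb R_+\to\mathbb R_+$ are fixed. We use the following conditions:

- (P1) $\vartheta(0)=0$, $\vartheta$ is increasing and nonconstant, and $\vartheta\circ\sqrt{\ }$ is concave with finite slope at zero;
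- (P2) $\vartheta$ is Lipschitz, it is $C^2$ for large $t$, and $\vartheta''(t)\to0$ as $t\to+\infty$.

The data are

$$d=x^\sharp+\varsigma\nu,\tag{1.2}$$

where $x^\sharp$ is a clean signal, the components of $\nu$ are independent standard Gaussian variables, and the noise level $\varsigma$ does not depend on $N$. We ask whether an efficient algorithm can find the global minimizer for every $x^\sharp$ and most realizations of $\nu$.

### 1.1. Motivation.

The functional (1.1) is the basic example in the class studied by Robini and Zhu [1]. Condition (P1) is what makes the half-quadratic construction of Geman and Reynolds [2] possible. Both conditions hold for the standard nonconvex potentials listed below. The last column gives the largest strength $\gamma_{\rm c}$ at which (1.1) is convex on all three-dimensional grids.

| Potential | $\vartheta(t)$ | $\gamma_{\rm c}$ |
|---|---|---|
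| Lorentzian | $\ln(1+t^2)$ | $2/3$ |
| Geman–McClure | $t^2/(1+t^2)$ | $1/3$ |
| Tukey biweight | $1-(1-t^2/6)_+^3$ | $5/24$ |
| Truncated quadratic | $\min\{t^2,1\}$ | $0$ |

The half-quadratic iteration is captured by the first cup, in the sense of [1], that it enters. Practitioners therefore guide it by continuation or random perturbation [1, 3, 4], or they keep the strength low enough to preserve convexity [5]. It is natural to ask whether any such device can be guaranteed to work once convexity is lost.

Worst-case hardness would not settle this question. Reductions use finely tuned inputs, whereas the input of a denoiser is noisy by definition. The noise moves the objective by an amount of order $N$. Nor can a reduction protect itself with a gap of that order, since cutting the grid into blocks approximates $\min\Theta_d$ to within $\epsilon N$ in linear time.

### 1.2. Previous work.

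NP-hardness is known for Ising spin glasses [6] and for discrete labeling problems whose local costs are part of the input [7, 8]. Alexeev and Ward [9] proved it for truncated quadratic regularization when the observation matrix is part of the input. These results concern unperturbed instances.

The model (1.2) is that of smoothed analysis [10]. Beier and Vöcking [11] related smoothed complexity to pseudopolynomial complexity for binary problems, but the resulting lower bounds involve perturbations that vanish polynomially with the input size. We know of no earlier hardness result for (1.1) at a fixed noise level.

Our tools come from statistical mechanics, where $\nu$ is called a random field. Imry and Ma [12] predicted that a weak random field destroys the coexistence of phases in the Ising model in two dimensions but not in three. This was proved in [13, 14, 15]. Dario, Harel, and Peled [16] made the two-dimensional argument of Aizenman and Wehr [15] quantitative for general spin systems, and section 3 adapts their method.

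In three dimensions, Ding and Zhuang [17] introduced the idea of flipping the spins and the field together. They combined it with the coarse-graining of Fisher, Fröhlich, and Spencer [18]; see [19] for other symmetries. We use both ideas in section 5.

### 1.3. Contributions.

We compare the two dimensions on one modest task. A test pattern $w\in[-1,1]^N$ is fixed before the noise is drawn. The task is to estimate $\langle w,\hat x\rangle$ to within $\epsilon N$, where $\hat x$ is a global minimizer.

Our main result, Theorem 4.1, concerns volumes. Suppose (P1) and (P2) hold and $\gamma>\gamma_{\rm c}$ is *regular* in the sense of Definition 2.4. Then there are $\varsigma_0,\epsilon_0>0$ such that, for $\varsigma\le\varsigma_0$ and $\epsilon=\epsilon_0$, the task cannot be performed in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Clean volumes of amplitude $O(1+\varsigma\sqrt{\log N})$ suffice. Almost every $\gamma>\gamma_{\rm c}$ is regular, and every $\gamma>\gamma_{\rm c}$ is regular for the four potentials above. The threshold cannot be lowered, since the half-quadratic iteration solves the problem when $\gamma\le\gamma_{\rm c}$ (Proposition 2.3).

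Theorem 3.1 shows that the dimension cannot be lowered either. For images, the task takes linear time for every Lipschitz potential and all $\gamma,\varsigma,\epsilon>0$. This theorem concerns correlations only and does not give a mean-square approximation of $\hat x$.

### 1.4. Organization.

Section 2 collects basic properties and treats the convex regime. Section 3 is devoted to images. In section 4, we encode a graph in a volume and deduce the main theorem from a stability property, which is proved in section 5. Appendix A identifies regular strengths.

## 2. Preliminaries.

### 2.1. Basic properties.

**Definition 2.1.** *A* near-minimizer *of a functional is a point where its value exceeds the minimum by at most $1$.*

**Notation.** Under (P1), $\beta_0$ is twice the slope of $\vartheta\circ\sqrt{\ }$ at zero. For $D=3$, we set

$$\phi(t):=\tfrac13f(t,t,t),\qquad \psi(t):=\phi(t)+t^2/12 .$$

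**Lemma 2.2.**

(i) *If $\vartheta$ is Lipschitz, there is a constant $C_1$ such that near-minimizers of $\Theta_d$ satisfy $|x_l-d_l|\le C_1$. This remains true for the free components if some regularization terms are deleted or some components are frozen.*

(ii) *Under* (P1), *$f$ has at every point a touching quadratic majorant with Hessian at most $\gamma\beta_0I$.*

(iii) *Under* (P1) *with $D=3$, we have $f(g)\ge\sum_i\phi(g_i)$, with equality if $g_1=g_2=g_3$.*

*Proof.* Replacing $x_l$ by $d_l$ lowers the objective by at least $(x_l-d_l)^2-C|x_l-d_l|$, which gives (i). The tangent lines of $\vartheta\circ\sqrt{\ }$ give (ii), and Jensen's inequality for this function gives (iii). ∎

### 2.2. The convexity threshold.

Let $\overline\Gamma\in[0,+\infty]$ be the infimum of the $\Gamma\ge0$ for which $\vartheta(|t|)+\Gamma t^2/2$ is convex, and let $\gamma_{\rm c}:=1/(6\overline\Gamma)$. The function $\psi$ is nonconvex exactly when $\gamma>\gamma_{\rm c}$. The next proposition combines the convexity criterion of [1, Appendix B] with a standard descent estimate.

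**Proposition 2.3.** *Let $D=3$, assume* (P1), *and let $\gamma\le\gamma_{\rm c}$. Then $\Theta_d$ is strongly convex with modulus*

$$\mu_0:=2\big(1-(\gamma/\gamma_{\rm c})\cos^2(\pi/2n)\big)\ge2/n^2 .$$

*Each half-quadratic iteration multiplies $\Theta_d-\min\Theta_d$ by at most $1-\mu_0/(2+12\gamma\beta_0)$.*

*Proof.* The function $f+\gamma\overline\Gamma\|\cdot\|^2/2$ is convex, and the discrete gradient has squared norm $12\cos^2(\pi/2n)$. This proves strong convexity. By Lemma 2.2(ii), $\Theta_d$ is also differentiable. An iteration minimizes a touching quadratic majorant with Hessian at most $\beta I$, where $\beta:=2+12\gamma\beta_0$. It therefore gains at least $\|\nabla\Theta_d\|^2/(2\beta)\ge(\mu_0/\beta)(\Theta_d-\min\Theta_d)$. ∎

**Definition 2.4.** *A strength $\gamma>\gamma_{\rm c}$ is* regular *if subtracting some affine function from $\psi$ gives a function $W$ such that, for some $m\in\mathbb R$ and $a,c>0$,*

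$$W(m\pm2a)=0\qquad\text{and}\qquad W(t)\ge c\,(|t-m|-2a)^2\quad\text{for all }t.\tag{2.1}$$

## 3. Images: blockwise minimization.

In this section $D=2$ and $\vartheta$ is Lipschitz. For a square $\mathcal Q\subseteq\mathsf G$, let $\Theta_{\mathcal Q}$ be the sum of the terms of (1.1) that involve only pixels of $\mathcal Q$.

**Algorithm 1.** *Pack $\mathsf G$ with $\lfloor n/\ell\rfloor^2$ blocks of side $\ell$. On each block $\mathcal Q$, let $\bar x$ be a near-minimizer of $\Theta_{\mathcal Q}$. Set $\bar x=d$ on the remaining pixels.*

By Lemma 2.2(i), each block can be treated by searching a finite net. For fixed $\ell$, the algorithm uses $O(N)$ operations and evaluations of $\vartheta$.

**Theorem 3.1.** *For all $\gamma,\varsigma,\epsilon>0$, there are $\ell$ and $n_0$ such that, for every $n\ge n_0$, $x^\sharp\in\mathbb R^N$, and $w\in[-1,1]^N$,*

$$\mathbb E\,\sup_{\hat x}|\langle w,\bar x-\hat x\rangle|\le\epsilon N,$$

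*where the supremum is over the near-minimizers of $\Theta_d$.*

*Proof.* Call an image $u$ on a square $\mathcal Q$ of side $k$ *admissible* if $|u-d|\le C_1$ on $\mathcal Q$ and $\Theta_{\mathcal Q}(u)\le\min\Theta_{\mathcal Q}+C_2k$. Inserting a minimizer of $\Theta_{\mathcal Q}$ into $\hat x$ or $\bar x$ changes $O(k)$ boundary terms by $O(1)$ each. Hence, for a suitable $C_2$, both $\hat x$ and $\bar x$ are admissible on every square contained in a block.

Fix $\eta>0$. Call $\mathcal Q$ *good* if $\sum_{\mathcal Q}w_lu_l$ varies by at most $2\eta k^2$ over the admissible $u$. We claim that there are $\pi_0>0$ and an integer $k_0$ with the following property. If $k\ge k_0$ and $\mathcal Q'\subset\mathcal Q$ has at most $k^2/k_0^2$ pixels, then

$$\mathbb P\big(\mathcal Q\text{ is good}\ \big|\ d|_{\mathcal Q'}\big)\ge\pi_0 .\tag{3.1}$$

For large $k_0$, the pixels of $\mathcal Q'$ contribute at most $\eta k^2$ to the variation. Let $v:=w\mathbf 1_{\mathcal Q\setminus\mathcal Q'}$, which we may assume nonzero. Write $d=d'+tv$, where $t$ is independent of $d'$ and is centered Gaussian with standard deviation $\omega:=\varsigma/\|v\|\ge\varsigma/k$. Condition on $d'$.

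Let $u(t)$ minimize $\Theta_{\mathcal Q}$, and put $g(t):=\langle v,u(t)\rangle$. Increasing $t$ by $h$ adds $-2h\langle v,\cdot\rangle$ and a constant to $\Theta_{\mathcal Q}$, so $g$ is increasing. For the same reason, with $h:=2C_2/(\eta k)$, every $u$ that is admissible at $t$ satisfies

$$g(t-h)-\eta k^2/4\le\langle v,u\rangle\le g(t+h)+\eta k^2/4 .$$

Thus $\mathcal Q$ is good unless $g(t+h)-g(t-h)>\eta k^2/2$.

By Lemma 2.2(i), $g(t')-g(t)\le(t'-t)\|v\|^2+2C_1k^2$ for $t'\ge t$. Consequently, for $T\le k$,

$$\int_{-T\omega}^{T\omega}\big(g(t+h)-g(t-h)\big)\,dt\le2h\,(2T\varsigma k+2hk^2+2C_1k^2)\le Ck .$$

The exceptional $t$ in this interval therefore have measure at most $C'\omega$, with $C'$ independent of $T$ and $k$. Take $T=C'$ and $k_0\ge T$. The other values of $t$ in the interval have probability at least $Te^{-T^2/2}/\sqrt{2\pi}$, which proves (3.1).

Now let $\ell:=k_0^J$, and divide each block into nested squares of sides $k_0^j$, $1\le j\le J$. Whether a square is good depends only on the data inside it. By (3.1), a given pixel of a block lies in no good square with probability at most $(1-\pi_0)^J$. The maximal good squares are disjoint, so the expectation in the theorem is at most

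$$\big(2\eta+2C_1(1-\pi_0)^J+4C_1\ell/n\big)N .$$

It remains to choose $\eta$, then $J$, then $n_0$. ∎

## 4. Volumes: hardness at a fixed noise level.

From now on $D=3$.

**Theorem 4.1.** *Assume* (P1) *and* (P2), *and let $\gamma>\gamma_{\rm c}$ be regular. There are $\varsigma_0,\epsilon_0,C>0$ such that the following holds for every rational $\varsigma\in[0,\varsigma_0]$. Consider a randomized algorithm that receives $w\in\{-1,0,1\}^N$, has access to the binary digits of the data* (1.2), *and runs in time polynomial in $N$. Suppose that, for every $w$ and every $x^\sharp$ with*

$$\|x^\sharp\|_\infty\le C(1+\varsigma\sqrt{\log N}),$$

*it returns with probability at least $2/3$ a number within $\epsilon_0N$ of $\langle w,\hat x\rangle$ for some near-minimizer $\hat x$ of $\Theta_d$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

The Cauchy–Schwarz inequality gives the following consequence.

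**Corollary 4.2.** *The same conclusion holds if the algorithm instead returns a near-minimizer, or a volume within distance $\epsilon_0\sqrt N$ of a global minimizer.*

We reduce from the independent set problem. There is an $\epsilon_1>0$ such that it is NP-hard to estimate the independence number of a graph with $q$ vertices and maximum degree three to within $\epsilon_1q$ [20]. By adding isolated vertices, we may assume that $q$ is a large power of two.

### 4.1. Gratings and junctions.

We first construct a one-dimensional medium with two states, together with ways of coupling them.

**Definition 4.3.** *A* bond energy *with* centers *$p',p$ is a function*

$$B(u',u)=\phi(u-u')+\tfrac16(u'-p')^2+\tfrac16(u-p)^2-\mathrm{const},$$

*where the constant is such that $\min B=0$.*

Let $b_k:=m\sin(\pi k/2)$ and $\varepsilon_k:=\sin(\pi k/2)-\sin(\pi(k-1)/2)\in\{-1,1\}$. The *grating* is the sequence of bond energies

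$$B_k(u',u):=\tfrac1{12}(u+u'-b_k-b_{k-1})^2+W\big(\varepsilon_k(u-u')\big),\qquad k\in\mathbb Z.\tag{4.1}$$

In the variables $z:=(-1)^k(u-b_k)$ and $z':=(-1)^{k-1}(u'-b_{k-1})$, we have $B_k=\frac1{12}(z-z')^2+W(m\pm(z+z'))$. By (2.1), there are $c,c_0>0$ such that

$$B_k\ge c\min_{s=\pm1}\big[(z-sa)^2+(z'-sa)^2\big],\qquad B_k\ge c_0\ \text{ if }zz'\le0 .\tag{4.2}$$

For the second bound, note that $|z+z'|\le|z-z'|$, and distinguish whether $|z-z'|\ge a/2$. This argument allows us to choose $c_0$ so that the bound persists when the argument of $W$ is shifted by at most $a/2$.

The grating has zero energy on the two *phases* $b_k^s:=b_k+sa(-1)^k$, $s=\pm1$. They are exchanged by a symmetry:

$$B_{k+2}(u',u)=B_k(-u',-u),\qquad -b^s_{k+2}=b^{-s}_k .\tag{4.3}$$

**Definition 4.4.** *A* junction *is a sequence of bond energies $B'_k$ equal to $B_k$ for all but finitely many $k$. Its* cost *$J(s,s')$ is the infimum of $\sum_kB'_k(u_{k-1},u_k)$ over the* profiles *$(u_k)$ that equal $b^s$ near $-\infty$ and $b^{s'}$ near $+\infty$.*

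**Lemma 4.5.**

(i) *There are junctions for which $J(+,+)-J(-,-)$ is positive and junctions for which it is negative.*

(ii) *There is a junction for which $\kappa:=J(+,+)+J(-,-)-J(+,-)-J(-,+)>0$.*

*Proof.* Let $U_s(u)$ be the infimum of $\sum_{k\le0}B_k(u_{k-1},u_k)$ over the sequences that equal $b^s$ near $-\infty$ and end at $u_0=u$. Then $U_s(sa)=0$. Also $U_s(u)\ge c'(u-sa)^2$ for some $c'>0$, by (4.2): either $z$ never changes sign, or the sum is at least $\max\{c_0,c(|u|-a)^2\}$.

(i) Add $-\eta u$ to $B_0(u',u)$. Up to a common constant, $J(+,+)\le-\eta a$ and $J(-,-)\ge\eta a-\eta^2/(4c')$. Small $\eta>0$ gives one sign, and small $\eta<0$ gives the other in the same way.

(ii) Put $g_s(h):=\inf_u[U_s(u)+\frac16(u-h)^2]$. These functions are locally Lipschitz, and $g_+-g_-$ is negative at $a$ and positive at $-a$. We can therefore fix $h$ at which both are differentiable, $|g_+-g_-|<c_0/2$, and $g'_+\ne g'_-$. Every minimizing sequence for $g_s(h)$ converges to $h-3g_s'(h)$, and these two limits are distinct.

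Attach the half-grating $k\le0$ to its mirror image. That is, let bond $1$ have both centers equal to $h$, and give bond $k\ge2$ the energy $B_{2-k}(u,u')$. The latter has the form (4.1) with $b_k$ replaced by $\tilde b_k:=m\cos(\pi k/2)$ and with the corresponding signs. The cost of joining $b^s$ to $\tilde b_k+ta(-1)^k$ is

$$J_0(s,t)=\inf_{u',u}\big[U_s(u')+U_{-t}(u)+\tfrac16(u'-h)^2+\tfrac16(u-h)^2+\phi(u-u')\big].$$

Since $\phi$ is positive away from zero, there is a $c_1>0$ such that

$$J_0(s,-s)=2g_s(h),\qquad J_0(s,s)\ge g_+(h)+g_-(h)+c_1 .$$

It remains to return slowly from $\tilde b$ to $b$. Let $R\equiv1\pmod4$ be large. Define

$$\hat b_k:=\begin{cases}\tilde b_k&\text{if }1\le k\le R,\\ \tilde b_k+m(k-R)/(4R)&\text{if }R\le k\le5R,\\ b_k&\text{if }k\ge5R.\end{cases}$$

The increments of $\hat b$ are $\hat\varepsilon_km+O(1/R)$ with $\hat\varepsilon_k=\pm1$. Using (4.1) with $(\hat b,\hat\varepsilon)$ for $k\ge2$ defines a junction.

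By Lemma 2.2(ii), $W$ is at most quadratic near its zeros. Following $\hat b_k\pm a(-1)^k$ beyond $R$ thus costs $O(1/R)$, and $J(s,-s)\le2g_s(h)+o(1)$ as $R\to\infty$.

Now take a profile of bounded cost for $J(s,s)$, and define $z$ relative to $\hat b$. Some bond in $[2\,..\,R]$ has energy $O(1/R)$, so there $z$ and $z'$ are within $o(1)$ of $ta$ for some $t=\pm1$. The preceding bonds cost at least $J_0(s,t)-o(1)$. If $t=-s$, a later sign change costs $c_0$. Hence

$$J(s,s)\ge g_+(h)+g_-(h)+\min\{c_1,c_0/2\}-o(1),$$

and $\kappa>0$ for large $R$. ∎

### 4.2. Construction of the clean volume.

**Notation.** We fix a large integer $Q$, and later a large multiple $A$ of $8$. Set

$$L:=q^A,\qquad S:=48Q^4L,\qquad n:=(2q+1)S .$$

The grid is divided into *cells* of side $S$ and *bricks* of side $L$. Constants implied by $O(\cdot)$ depend only on $\vartheta$ and $\gamma$. Those written $C$ or $c$ may also depend on $Q$. None depends on $A$ or $q$, and $q$ is always taken large enough.

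Distances between voxels are in the maximum norm. The *level* of $l$ is $k(l):=l_1+l_2+l_3$. A *bond* is a pair $(l-\mathbf e_i,l)$, and $l$ is its *upper end*. The *stencil* of $l$ consists of $l$ and the three voxels $l-\mathbf e_i$. For a volume $x$, we write $z_l:=(-1)^{k(l)}(x_l-b_{k(l)})$.

*Layout.* To each vertex $v\in[1\,..\,q]$, assign a *row* of cells $(i,2v,2)$ and a *column* of cells $(2v,i,6)$, where $2\le i\le2q$. If $v=v'$, or if $v<v'$ are adjacent, join row $v$ to column $v'$ by the *post* of cells $(2v',2v,i)$, $3\le i\le5$. Stack $q/4$ copies of this structure at a vertical spacing of seven cells. Together they represent a graph with $M:=q^2/4$ vertices and the same independence ratio. Let $\alpha$ be its independence number.

Each post has a center $o$, whose coordinates are multiples of $L$. It receives a junction, of cost $J_o$, and a *window* $o+(-R_o,R_o]^3$.

For an edge post, take the junction of Lemma 4.5(ii) and $R_o:=QL$. Remove from this post all bricks that lie outside the window and meet $\{|k-k(o)|\le L\}$. Its two halves, $k\le k(o)$ and $k>k(o)$, then communicate only through the window.

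Let $\Omega$ be the union of the remaining bricks of all rows, columns, and posts. It splits into regions $\Omega^v$, each made of the row, the column, and the post of $v$, together with the attached halves of edge posts.

For $s\in\{-1,1\}^M$, let

$$H(s):=9\sum_oR_o^2\,J_o(s_v,s_{v'}),$$

where the post with center $o$ joins row $v$ to column $v'$. Let $I:=\{v:s_v=1\}$, and let $e(I)$ be the number of edges inside $I$. We adjust the linear part of $H$ by giving the post of each vertex a junction from Lemma 4.5(i) and a radius $R_o=O(QL)$, rounded to a positive multiple of $L$. This can be done so that

$$H(s)=\mathrm{const}+9\kappa Q^2L^2\big(e(I)-|I|/2\big)+O(MQL^2).\tag{4.4}$$

Note that $0\le H=O(MQ^2L^2)$.

*Gray levels.* The *depth* of a voxel is its distance to $\mathsf G\setminus\Omega$. Let $\Omega_r$ be the set of voxels of depth greater than $r$. We call $\Omega_q$ the *foreground* and its complement the *background*.

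A bond inside the foreground with upper end $l$ receives the energy $B_{k(l)}$. The exception is when $l$ lies in a window, in which case it receives the energy $B'_{k(l)-k(o)}$ of the corresponding junction. Every other bond has center $0$ at a foreground end, and center

$$\Lambda\big(\sin(\pi k/2)+2\cos(\pi k/2)\big)$$

at a background end of level $k$. Here $\Lambda$ is an integer of order $1+\varsigma\sqrt{\log N}$, with a large enough constant factor.

Let $d^\circ_l$ be the average of the centers at $l$. On the foreground, $d^\circ$ takes values in a fixed finite set. The clean volume $x^\sharp$ is obtained by rounding $d^\circ$ toward zero to a fixed dyadic precision finer than $\varsigma_0$. The construction involves finitely many constants, so it takes time polynomial in $q$.

*Test pattern.* Let $w_l:=(-1)^{k(l)}$ on the rows shrunk by $L$ on every side, and $w_l:=0$ elsewhere. The shrunk rows have a common volume $V$, with $MV\ge N/20$. Their sides are multiples of four, so

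$$\langle w,x\rangle=\sum_{l\in\operatorname{supp}w}z_l .\tag{4.5}$$

*Local energies.* For each voxel $l$ whose stencil meets $\Omega$, define

$$E_l(x):=\sum_{i=1}^3B_{(l-\mathbf e_i,l)}(x_{l-\mathbf e_i},x_l)+f(G_lx)-\sum_{i=1}^3\phi(x_l-x_{l-\mathbf e_i}).$$

If the stencil meets the background, we subtract from $E_l$ its minimum. We write $E(x;\mathcal A):=\sum_{l\in\mathcal A}E_l(x)$. By Lemma 2.2(iii), $E_l$ dominates the sum of its three bond energies when its stencil lies in the foreground. With sums over the stencil of $l$, we also have

$$0\le E_l(x)\le C\Big(1+\sum(x_{l'}-d^\circ_{l'})^2\Big),\tag{4.6}$$

$$E_l(x)\le C\sum(z_{l'}-sa)^2\quad\text{for }s=\pm1,\text{ if the three bonds carry }B_{k(l)}.\tag{4.7}$$

The first bound holds because $f$ is Lipschitz and the centers are within a constant of $d^\circ$. The second follows from Lemma 2.2(ii), because $E_l$ is nonnegative and vanishes on both phases.

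### 4.3. Decoding.

The next proposition compares a minimizer for the noisy data with a volume whose noiseless energy is nearly optimal. It is proved in section 5.

**Proposition 4.6.** *For every large $Q$, there are $\varsigma_0>0$ and $A$ such that the following holds for $\varsigma\le\varsigma_0$, with probability tending to $1$ as $q\to\infty$. For every near-minimizer $\hat x$ of $\Theta_d$, there is a volume $\tilde x$ such that, with $\chi:=\operatorname{sign}\tilde z$,*

(i) *$E(\tilde x;\Omega_{\sqrt L})\le\min H+5ML^2$;*

(ii) *$\tilde z_l=a\chi_l$ for all but at most $L^3$ voxels of $\Omega_{\sqrt L}$;*

(iii) *$\sum_{l\in\operatorname{supp}w}|\hat z_l-a\chi_l|\le N/Q$.*

We also need the isoperimetric inequality for grids [21]. If a box whose sides differ by at most a factor of two is colored with two colors, and $j$ of its bonds are bichromatic, then

$$\text{the minority color occupies }O(j^{3/2})\text{ voxels}.\tag{4.8}$$

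*Proof of Theorem 4.1.* Call $v$ *rough* if $E(\tilde x;\Omega^v\cap\Omega_{\sqrt L})>Q^3L^2$. By (i), there are $O(M/Q)$ rough vertices.

Suppose $v$ is not rough, and consider a cube of side $S/8$ in $\Omega^v\cap\Omega_{\sqrt L}$. Only $O(Q^2L^2)$ of its bonds differ from the grating. By (4.2), $\chi$ changes across $O(Q^3L^2)$ of its bonds. By (4.8), the minority sign occupies $O(Q^{9/2}L^3)$ of its $216Q^{12}L^3$ voxels. The majority sign is therefore preserved as the cube slides. Let $s_v$ be its value for the cubes in row $v$. For rough vertices, choose $s_v$ arbitrarily.

Consider a post that joins row $v$ to column $v'$, with neither vertex rough. For each $i$, take the lines parallel to $\mathbf e_i$ through the voxels of level $k(o)$ within distance $R_o-5L$ of $o$. There are $3R_o^2-O(QL^2)$ of them. They cross the two cubes of side $S/8$ centered at $o\mp(S/3)\mathbf e_i$, and between these cubes they stay in $\Omega_{\sqrt L}$. The cubes can slide along the post into row $v$ and column $v'$, so their majority signs are $s_v$ and $s_{v'}$.

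Each line has $6Q^4L$ voxels in each cube. By (ii) and the bound on the minority, all but $O(Q^{1/2}L^2)$ lines contain a voxel with $\tilde z=as_v$ in the first cube and a voxel with $\tilde z=as_{v'}$ in the second. The segment between these voxels extends to a profile at no cost, so its bonds carry energy at least $J_o(s_v,s_{v'})$.

All these segments are bond-disjoint, and the posts at rough vertices contribute $O(MQL^2)$ to $H$. Hence

$$H(s)\le E(\tilde x;\Omega_{\sqrt L})+O(MQL^2)\le\min H+O(MQL^2).$$

By (4.4), $e(I)-|I|/2\le-\alpha/2+O(M/Q)$. Since $|I|\le\alpha+e(I)$, it follows that $e(I)=O(M/Q)$ and $|I|=\alpha+O(M/Q)$.

Cover the shrunk rows by cubes of side $S/8$. Then (4.5) and (iii) give

$$\langle w,\hat x\rangle=aV\sum_vs_v+O(N/Q)=aV(2\alpha-M)+O(N/Q).$$

Set $\epsilon_0:=1/Q$. We can construct $x^\sharp$ and $w$ in polynomial time, and sample the digits of $d$ read by the algorithm with negligible error in law. The output then determines $\alpha/M$ to within $O(1/Q)$, with probability at least $2/3-o(1)$. For $Q$ large, this error is below $\epsilon_1$. ∎

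## 5. Stability under noise.

To prove Proposition 4.6, we erase the large interfaces of a minimizer by applying the symmetry (4.3) to the volume and to the noise together. The law of the noise is unchanged, so the minimum can change very little. The erased interfaces must therefore have had little excess energy.

**Notation.** Write $d=d^\circ+\xi$ and $y:=x-d^\circ$. The $\xi_l$ are independent Gaussian variables of variance $\varsigma^2$. Their means are bounded by $\varsigma_0$ and depend on $d^\circ_l$ through an odd function. The $\rho$-neighborhood of a set $\mathcal A$ is denoted by $\mathcal A^\rho$.

### 5.1. Restriction to the layout.

For volumes equal to $d^\circ$ outside $\Omega$, put

$$F_\xi(x):=\sum_lE_l(x)+\sum_{l\in\Omega}(\xi_l^2-2\xi_ly_l),\qquad F^*(\xi):=\min F_\xi .$$

Up to a constant independent of $x$ and $\xi$, we have $F_\xi(x)=\sum_\Omega(y_l-\xi_l)^2+\sum_lf(G_lx)$. Moving $y_l$ together with $\xi_l$ shows that $F^*$ is $C$-Lipschitz in each $\xi_l$.

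**Lemma 5.1.** *With probability tending to $1$, every near-minimizer $\hat x$ of $\Theta_d$ agrees on the foreground with a volume $x$ such that $F_\xi(x)\le F^*(\xi)+2$ and $|y-\xi|\le C_1$ on $\Omega$.*

*Proof.* With probability tending to $1$, $\|\xi\|_\infty+C_1<\Lambda/4$. On the set $\|y\|_\infty\le\Lambda/4$, the difference across any bond with a background end is at least $\Lambda/4$. Let $\Psi$ be the sum of the $\vartheta$-terms that involve a background voxel. By (P2) and the choice of $\Lambda$, $\Psi$ is $C^2$ on this set and the absolute row sums of its Hessian are at most $1$.

Fix foreground values $u$ within $C_1$ of $d$, and minimize either $\Theta_d$ or $F_\xi$ over the remaining free values. By Lemma 2.2(i), the solutions lie in the above set. They satisfy $x_l=d_l-\frac12\partial_l\Psi(x)$, which is a contraction with factor $1/2$. Each solution is thus unique and $C^1$ in $u$.

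The two systems coincide on $\Omega$ and couple only voxels at distance one. By induction, their solutions differ by at most $\Lambda2^{-j}$ at depth $j$ or more. The difference of the two partially minimized objectives therefore has partial derivatives in $u$ bounded by $C\Lambda2^{-q}$. Its oscillation is at most $CN\Lambda2^{-q}\le1$. Take for $u$ the foreground values of $\hat x$. ∎

### 5.2. Rearranging the noise.

Call a cell *special* if it belongs to a post, or if it is a cell of a row or column that ends it or shares a face with a post. There are $O(M)$ special cells.

We define a direction $\tau(l)$ on $\Omega$. Outside the special cells, it is the axis of the row or column. In a special cell, it is $\mathbf e_{i+1}$ (indices modulo three), where $\mathbf e_i$ is normal to the nearest brick face. This rule divides each brick into six pyramids.

Let $\xi'$ be an independent copy of $\xi$. Given $\mathcal B\subseteq\Omega$, call $l\in\mathcal B$ *shifted* if $l^+:=l+2\tau(l)$ satisfies

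$$l^+\in\mathcal B,\qquad\tau(l^+)=\tau(l),\qquad d^\circ_{l^+}=-d^\circ_l .$$

Define

$$\xi^{\mathcal B}_l:=\begin{cases}\xi_l&\text{if }l\notin\mathcal B,\\-\xi_{l^+}&\text{if }l\text{ is shifted},\\ \xi'_l&\text{otherwise.}\end{cases}$$

No variable is used twice, so $\xi^{\mathcal B}$ has the law of $\xi$. Let $\partial\mathcal B$ be the set of bonds *inside $\Omega$* with exactly one end in $\mathcal B$.

**Lemma 5.2.** *With probability tending to $1$, the following holds for every power of two $\lambda\le q$ and every $\mathcal U\subseteq\mathsf G$ whose connected components have at least $\lambda$ voxels. With $\|\mathcal U\|_\lambda:=|\mathcal U|+Ne^{-\lambda^{1/4}}+L^2$,*

(i) *$\sum_{l\in\mathcal U}(\xi_l^2+\xi_l'^2)\le C\varsigma_0^2\|\mathcal U\|_\lambda$;*

(ii) *$|F^*(\xi^{\mathcal B})-F^*(\xi)|\le C\varsigma_0\|\mathcal U\|_\lambda$ whenever the bonds of $\partial\mathcal B$ lie in $\mathcal U$.*

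*Proof.* Fix $\lambda$ and a power of two $p$, and consider the sets with $p/2<\|\mathcal U\|_\lambda\le p$. They have at most $p/\lambda$ components, and $\log(N/p)\le\lambda^{1/4}$. A root for each component can therefore be specified in at most $\exp(Cp\lambda^{-3/4})$ ways. Tours of spanning trees from these roots have total length at most $2p$, so there are at most $e^{Cp}$ sets $\mathcal U$. Since $\mathbb E\exp(\xi_l^2/8\varsigma_0^2)$ is bounded, Chernoff's inequality gives (i) outside an event of probability $e^{-p}$.

For (ii), first fix two sets $\mathcal B$ and $\mathcal B'$. The definitions of $\xi^{\mathcal B}$ and $\xi^{\mathcal B'}$ differ in at most $4|\mathcal B\triangle\mathcal B'|$ coordinates. The average of $F^*$ over these coordinates takes the same value at both vectors. Gaussian concentration for Lipschitz functions [22, Theorem 5.6], applied conditionally on the other coordinates, yields

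$$\mathbb P\big(|F^*(\xi^{\mathcal B})-F^*(\xi^{\mathcal B'})|>t\big)\le4\exp\Big(-\frac{c\,t^2}{\varsigma_0^2|\mathcal B\triangle\mathcal B'|}\Big).\tag{5.1}$$

For $2^j\le L$, let $\mathcal B_j$ be the union of the dyadic cubes of side $2^j$ in $\Omega$ that are more than half filled by $\mathcal B$. By (4.8), the minority in such a cube is at most $C2^j$ times its number of boundary bonds. Thus

$$|\mathcal B\triangle\mathcal B_j|\le C2^jp.\tag{5.2}$$

Two adjacent cubes with opposite majorities contain at least $c4^j$ boundary bonds. So $\mathcal B_j$ changes across at most $n_j:=\lceil Cp4^{-j}\rceil$ faces. It is determined by these faces and by one bit for each of the at most $M$ components of $\Omega$. We claim that

$$\log\#\{\text{possible sets }\mathcal B_j\}\le Cp\,2^{-3j/2}.\tag{5.3}$$

The $M$ bits are harmless, because $p2^{-3j/2}\ge\sqrt L\ge M$.

If $\lambda\le4^j$, choose the faces freely. The logarithm of the number of choices is at most $Cn_j\log(2+N/p)\le Cn_j2^{j/2}$.

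If $\lambda>4^j$, pick for each face a voxel of $\mathcal U$ in an adjacent cube, and list these voxels along the tours. The faces are determined by the roots, the number of listed voxels in each component, a direction for each voxel, and at most $n_j$ displacements of total length at most $2p$. The logarithm of the number of choices is at most $Cp\lambda^{-3/4}+C(j+1)n_j$. This proves (5.3).

By (5.1)–(5.3) and a union bound, outside an event of probability $e^{-\sqrt L}$, all possible pairs satisfy

$$|F^*(\xi^{\mathcal B_j})-F^*(\xi^{\mathcal B_{j+1}})|\le C\varsigma_0\big(2^jp\cdot p2^{-3j/2}\big)^{1/2}=C\varsigma_0\,p\,2^{-j/4}.$$

In the same way, replacing the coarsest set by $\emptyset$ changes $F^*$ by at most $C\varsigma_0(NpL^{-3/2})^{1/2}$. This is at most $C\varsigma_0p$, since $NL^{-3/2}\le L^2\le p$. Summing over $j$ gives (ii). There are only $O(\log^3N)$ triples $(\lambda,p,j)$, so the total exceptional probability tends to zero. ∎

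*Remark 1.* The dimension enters through the summability of $2^{-j/4}$. In the plane there would be $p2^{-j}$ faces, and the increments would not decay.

### 5.3. Removal of large interfaces.

**Notation.** Let $s^*$ minimize $H$, and view it as a function on $\Omega$ that is constant on each $\Omega^v$. For each junction and each pair of signs, fix a profile whose cost is within $Q^{-3}$ of the infimum. Let $k_1$ be such that the junctions and these profiles agree with the grating and its phases for $|k|\ge k_1$. The *slab* of a window is its part where $|k-k(o)|\le k_1$. Its *rim* is the intersection of its boundary with the level $k(o)$.

Let $x^*$ equal $d^\circ$ on the background. On the foreground, let it follow the appropriate profiles in the slabs and the phase $b^{s^*}$ elsewhere. Equality holds in Lemma 2.2(iii) wherever $x^*$ depends only on the level. The lateral boundaries of the slabs contribute at most $CML$. Therefore

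$$E(x^*;\Omega_{q+3})\le\min H+ML^2.\tag{5.4}$$

Let $\Sigma\subseteq\Omega$ consist of the voxels within distance $5$ of a slab, of a face of a special cell, or of the boundary of one of its pyramids. Let $\mathcal K$ consist of the voxels within distance $10L^{1/4}$ of a rim or of an edge of a brick of $\Omega$. Then

$$|\Sigma|\le CML^2,\qquad|\mathcal K|\le Cq^3L^{3/2}=o(L^2).$$

In each of the following two zones, $\tau$ is locally constant and translation by $2\tau$ negates all centers, and hence $d^\circ$:

- (Z1) the part of $\Omega$ at distance more than $5$ from $\Sigma$ and from the background;
- (Z2) the voxels of depth at most $2L^{1/4}$ at distance more than $5$ from $\mathcal K$.

For (Z1), this follows from (4.3). In (Z2), both $\Omega$ and the foreground are locally half-spaces whose boundaries are parallel to $\tau$, and the background centers have the same antisymmetry.

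Fix an outcome for which Lemmas 5.1 and 5.2 hold, and let $x$ be given by Lemma 5.1. Put $\sigma_l:=\operatorname{sign}z_l$, with $\operatorname{sign}0:=1$. Let $\ell$ be a large constant. Constants written $C_\ell$ may depend on it.

Call $l\in\Omega$ *bad* if it has depth at most $q+3$, lies in $\Sigma$, or satisfies $E_l(x)\ge c_0$. If $l$ is not bad, then by (4.2), $\sigma$ is constant on its stencil and

$$\sum_{l'\text{ in the stencil}}(z_{l'}-\sigma_la)^2\le CE_l(x).\tag{5.5}$$

Group the bad voxels into *clusters* by linking those at distance at most $3\ell$. For a power of two $\lambda\le q$, let $\mathcal C=\mathcal C_\lambda$ be the union of the clusters of diameter at least $\lambda$. It contains all bad voxels of the first two kinds. The other clusters are called *small*.

**Lemma 5.3.** *There is a function $\chi:\Omega\to\{-1,1\}$ that changes only across bonds with upper end in $\mathcal C$ and equals $\sigma$ on $\mathcal C^{2\ell}$. It differs from $\sigma$ only in sets $\operatorname{Int}\mathcal D$ attached to the small clusters $\mathcal D$. Each of these sets lies in the bounding box of $\mathcal D$ and has at most $|\mathcal D|\operatorname{diam}\mathcal D$ voxels.*

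*Proof.* Let $\mathcal D$ be small. The bonds with upper end in $\mathcal D$ across which $\sigma$ changes meet every unit square of $\mathbb Z^3$ an even number of times. They therefore form the boundary of a finite set $\operatorname{Int}\mathcal D$. Following lines parallel to the axes gives the stated bounds on this set.

Obtain $\chi$ from $\sigma$ by reversing the sign in each $\operatorname{Int}\mathcal D$ in turn. The $2\ell$-neighborhood of a large cluster is connected and avoids $\mathcal D$. Its diameter exceeds that of $\operatorname{Int}\mathcal D$, so it is disjoint from this set. ∎

Let $\Delta(r)$ be the number of voxels of $\mathcal C$ whose depth is within $3\ell$ of $r$.

**Lemma 5.4.** *Suppose $\ell$ is large enough and then $\varsigma_0$ is small enough. For every $\lambda$ and every $r\in[2q\,..\,L^{1/4}]$, there is a $\rho\le\ell$ such that the volume $\tilde x$ equal to $x$ on $\mathcal C^\rho$ and to $b^\chi$ elsewhere in $\Omega$ satisfies*

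$$\max\big\{E(\tilde x;\Omega_r),\ c\,|\mathcal C\cap\Omega_r|\big\}\le\min H+4ML^2+C_\ell\,r\Delta(r)+2Ne^{-\lambda^{1/4}}.\tag{5.6}$$

*Proof.* *Step 1: choice of $\rho$.* Let $\eta>0$ be small, and put

$$X(t):=E(x;\mathcal C^t\cap\Omega_r)+ML^2+\Delta(r).$$

We have $|\mathcal C\cap\Omega_{r-3\ell}|\le CX(0)$. No voxel of $\mathcal C^\ell\setminus\mathcal C$ is bad, so $X(\ell)\le C\ell^3X(0)$. If $\ell$ is large in terms of $\eta$, some $\rho\in[10\,..\,\ell-10]$ therefore satisfies $X(\rho+10)\le(1+\eta)X(\rho-10)$. Write $X:=X(\rho-10)$. Then

$$E\big(x;(\mathcal C^{\rho+10}\setminus\mathcal C^{\rho-10})\cap\Omega_r\big)\le\eta X .\tag{5.7}$$

In $\Omega_r$, the energy of $\tilde x$ vanishes on stencils that avoid $\mathcal C^\rho$. On stencils that cross its boundary, it is at most $CE_l(x)$, by (4.7) and (5.5). Hence

$$E(\tilde x;\Omega_r)\le(1+C\eta)X.\tag{5.8}$$

*Step 2: the set to be flipped.* In $\Omega_r$, let $\mathcal B:=\{\chi\ne s^*\}$. A voxel of $\Omega\setminus(\Omega_r\cup\mathcal K)$ is put in $\mathcal B$ if its projection to depth $r+1$, along the normal to the nearby face of $\Omega$, is in $\mathcal B$. No other voxel is put in $\mathcal B$.

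Join each voxel of $\mathcal C\setminus\mathcal K$ counted by $\Delta(r)$ to the boundary of $\Omega$ by a normal segment. Let $\mathcal T$ be the union of these segments and $\mathcal K$. Set

$$\mathcal V:=\mathcal C^\rho\cap\Omega_r,\qquad\mathcal W:=\mathcal T^{2\ell},\qquad\mathcal U:=\big((\mathcal C\cap\Omega_{r-3\ell})\cup\mathcal T\big)^{3\ell}.$$

The function $s^*$ changes only inside $\Sigma$. Hence every bond of $\partial\mathcal B$ has an end in $(\mathcal C\cap\Omega_r)\cup\mathcal T$, and so lies in $\mathcal U$.

Every component of $\mathcal U$ has at least $\lambda$ voxels. Indeed, a chain in a large cluster that leaves $\Omega_{r-3\ell}$ must first meet $\mathcal T$, whose components have at least $q$ voxels. Finally,

$$|\mathcal W|\le C_\ell\,r\Delta(r)+o(L^2),\qquad\|\mathcal U\|_\lambda\le C_\ell\big(X+r\Delta(r)\big)+Ne^{-\lambda^{1/4}}.\tag{5.9}$$

*Step 3: a competitor.* Define $x'=d^\circ+y'$ by $x':=x^*$ on $\mathcal V$. Outside $\mathcal V$, set

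$$y'_l:=\begin{cases}y_l&\text{if }l\notin\mathcal B,\\-y_{l^+}&\text{if }l\text{ is shifted},\\0&\text{otherwise.}\end{cases}$$

Then $|y'_l|\le C+|\xi^{\mathcal B}_l|$. We compare $F_{\xi^{\mathcal B}}(x')$ with $F_\xi(x)$ term by term.

(a) Suppose $l\notin\mathcal W$ and its stencil avoids $\mathcal V$. Then $l$ lies in (Z1) or (Z2), and no bond of $\partial\mathcal B$ is within distance $5$. So $E_l(x')$ equals $E_l(x)$ or $E_{l^+}(x)$, according as $l$ lies outside or inside $\mathcal B$. (A voxel just outside $\Omega$ is treated like its neighbor in $\Omega$, which is legitimate because $y=0$ there.) This matching is injective and uses no term indexed by $\mathcal C^{\rho-10}\cap\Omega_r$. These terms therefore total at most

$$\sum_lE_l(x)-\big(X-ML^2-\Delta(r)\big).$$

(b) The terms whose stencil lies in $\mathcal V$ total at most $\min H+ML^2$, by (5.4).

(c) Suppose $l\notin\mathcal W$ and its stencil crosses the boundary of $\mathcal V$. Then all voxels within distance $5$ of $l$ lie in the shell appearing in (5.7). On these voxels, $\sigma=\chi$ and $s^*$ are constant. If $\chi=s^*$, each $z$-value of $x'$ on the stencil is either $s^*a$ or the corresponding $z$-value of $x$. If $\chi=-s^*$, it is either $s^*a$ or minus the $z$-value of $x$ at the shifted voxel. By (4.7) and (5.5), $E_l(x')\le C(E_l(x)+E_{l^+}(x))$. These terms total at most $C\eta X$.

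(d) By (4.6) and Lemma 5.2(i), the terms with $l\in\mathcal W$ total at most $C|\mathcal W|+C\varsigma_0^2\|\mathcal U\|_\lambda$.

(e) The terms $\xi_l^2-2\xi_ly_l$ are matched in the same way. Every unmatched term, on either side, is bounded in absolute value by $C(|\zeta|+\zeta^2)$, where $\zeta$ is a variable $\xi_l$ or $\xi'_l$ with $l\in\mathcal U$. Each variable occurs at most twice. By Lemma 5.2(i), these terms total at most $C\varsigma_0\|\mathcal U\|_\lambda$.

*Step 4: comparison.* By Lemmas 5.2(ii) and 5.1,

$$F_{\xi^{\mathcal B}}(x')\ge F^*(\xi^{\mathcal B})\ge F_\xi(x)-2-C\varsigma_0\|\mathcal U\|_\lambda .$$

Combine this with (a)–(e) and (5.9), and take $\varsigma_0$ so small that $C_\ell\varsigma_0\le\eta$. We obtain

$$(1-C\eta)X\le\min H+3ML^2+C_\ell\,r\Delta(r)+Ne^{-\lambda^{1/4}},$$

where $C$ does not depend on $\eta$ or $\ell$. Since $\min H\le CML^2$, inequality (5.6) follows from Step 1 when $\eta$ is small enough. ∎

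### 5.4. Conclusion.

It remains to eliminate the boundary term $r\Delta(r)$, which we do by a hole-filling argument [23], and to control the small clusters.

*Proof of Proposition 4.6.* Trivially $\Delta(r)\le C_\ell q^3L^2$. Taking $r=2q$ in (5.6) gives, for every $\lambda$,

$$|\mathcal C_\lambda\cap\Omega_{2q}|\le C_\ell\big(q^4L^2+Ne^{-\lambda^{1/4}}\big).\tag{5.10}$$

Now let $\lambda=q$, so that $Ne^{-\lambda^{1/4}}=o(1)$, and put $Y(r):=|\mathcal C\cap\Omega_r|+ML^2$. Let $\eta'>0$. We claim that, if $A$ is large, some $r\in[3q\,..\,L^{1/4}]$ satisfies $r\Delta(r)\le\eta'Y(r)$.

Otherwise, $Y(r-4\ell)\ge(1+\eta'/r)\,Y(r+4\ell)$ throughout this range. Multiplying these inequalities in steps of $8\ell$ gives

$$Y(2q)\ge ML^2\big(L^{1/4}/3q\big)^{\eta'/(20\ell)}.$$

Since $L=q^A$, this contradicts (5.10) for large $A$.

Fix such an $r$. For small $\eta'$, (5.6) first gives $Y(r)\le CML^2$, and then $C_\ell\,r\Delta(r)\le ML^2/2$. The volume $\tilde x$ of Lemma 5.4 therefore satisfies (i). Its sign field is $\chi$, by Lemma 5.3. It satisfies (ii) because $|\mathcal C^\rho\cap\Omega_{\sqrt L}|\le C_\ell ML^2\le L^3$.

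For (iii), use $F_\xi(x)\le F_\xi(x^*)+2$ and Lemma 5.2(i) with $\mathcal U=\mathsf G$. Together with (4.6) and (5.4), they give

$$\sum_lE_l(x)\le C\varsigma_0N+Cq^4L^2=\big(C\varsigma_0+o(1)\big)N.\tag{5.11}$$

By (4.2) and the Cauchy–Schwarz inequality,

$$\sum_{l\in\operatorname{supp}w}|z_l-a\sigma_l|\le\big(C\sqrt{\varsigma_0}+o(1)\big)N.$$

We finally count the voxels of $\operatorname{supp}w$ where $\chi\ne\sigma$. Let $\lambda_0$ be a power of two. By (5.11) and Lemma 5.3, the clusters of diameter less than $\lambda_0$ account for at most $\lambda_0(C\varsigma_0+o(1))N$ of them. The other small clusters whose interiors meet $\operatorname{supp}w$ lie in $\Omega_{2q}$. By (5.10), they account for at most

$$\sum_{\lambda_0\le\lambda<q}2\lambda\,C_\ell\big(q^4L^2+Ne^{-\lambda^{1/4}}\big)\le o(N)+C_\ell N\sum_{\lambda\ge\lambda_0}\lambda e^{-\lambda^{1/4}},$$

where $\lambda$ runs over powers of two. Choose $\lambda_0$ large and then $\varsigma_0$ small. Since $x=\hat x$ on $\operatorname{supp}w$, this proves (iii). ∎

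*Remark 2.* The factor $\sqrt{\log N}$ serves only to keep the background contrast above the largest noise sample. Suppose the noise is instead uniform on $[-\varsigma,\varsigma]$. Then $\Lambda$ can be constant, and the bounded differences inequality gives (5.1). Theorem 4.1 then holds for clean volumes with a fixed finite set of gray levels.

*Remark 3.* The constant $\varsigma_0$ depends on $\vartheta$ and $\gamma$, and we make no claim about larger noise levels or about strengths that are not regular. In the plane, we leave open whether noise also makes mean-square approximation of the minimizer tractable.

## Appendix A. Regular strengths.

**Proposition A.1.** *Assume* (P1).

(i) *Almost every $\gamma>\gamma_{\rm c}$ is regular.*

(ii) *Every $\gamma>\gamma_{\rm c}$ is regular if $\vartheta$ is the truncated quadratic, or if $\vartheta$ is $C^2$ and $\vartheta''$ takes each negative value at most twice.*

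*Proof.* Since $\psi$ is nonconvex and grows quadratically, there is a rational $t_0$ at which it exceeds its convex envelope. The tangent to the envelope at $t_0$ touches $\psi$ at points $t_-<t_0<t_+$. Let $W\ge0$ be $\psi$ minus this tangent. It suffices to show that $t_\pm$ are the only zeros of $W$ and that $W$ grows quadratically near them.

(i) Write $\psi/\gamma=\phi_1+\beta t^2$, where $\beta:=1/(12\gamma)$ and $\phi_1$ does not depend on $\gamma$. For each rational $t_0$, let

$$g(\beta):=\inf_\mu\int\big(\phi_1(t)+\beta(t-t_0)^2\big)\,d\mu(t),$$

where $\mu$ runs over the finitely supported probability measures with mean $t_0$. These countably many functions are concave, so they are all twice differentiable at almost every $\beta$. Fix such a $\beta$.

If $\mu$ has variance $v$, then for all small $|h|$,

$$\gamma^{-1}\!\int W\,d\mu\ge g(\beta+h)-g(\beta)-hv\ge h\big(g'(\beta)-v\big)-Ch^2 .$$

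Hence $\int W\,d\mu\ge c\min\{(v-g'(\beta))^2,1\}$. The measure supported on $t'<t_0<t$ has variance $(t_0-t')(t-t_0)$. Taking $(t',t)=(t_-,t_+)$ identifies $g'(\beta)$. Taking $t'=t_-$ then gives $W(t)\ge c\min\{(t-t_+)^2,1\}$ for $t>t_0$. The case $t<t_0$ is symmetric.

(ii) For the truncated quadratic, $W$ is the minimum of two nonnegative strictly convex parabolas, and the claim follows.

In the $C^2$ case, $\psi$ is even and strictly increasing on $\mathbb R_+$. We may therefore assume that the tangent has positive slope, so that all zeros of $W$ are positive. By Rolle's theorem, $W''=\psi''$ has at least two zeros strictly between any two zeros of $W$. By hypothesis, it has at most two positive zeros in all. So $t_\pm$ are the only zeros of $W$, and $W''(t_\pm)>0$. ∎

For the Lorentzian, Geman–McClure, and Tukey potentials, $\vartheta''$ equals, respectively,

$$\frac{2(1-t^2)}{(1+t^2)^2},\qquad\frac{2-6t^2}{(1+t^2)^3},\qquad\Big(1-\frac{t^2}6\Big)_{\!+}\Big(1-\frac{5t^2}6\Big).$$

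Where it is negative, each of these functions strictly decreases and then strictly increases, so (ii) applies. Their minima are $-1/4$, $-1/2$, and $-4/5$, which gives the thresholds listed in section 1.1.
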